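# A Short Convergence Proof for Accelerated Federated Optimization with Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimization can save communication in two ways: by synchronizing rarely and by sending fewer bits. The FedAQ algorithm of Youn, Kumar and Abernethy (2022) does both. For homogeneous strongly convex problems, it attains a linear speedup in the number of workers $M$ within $\tilde{\mathcal O}(M^{1/3})$ communication rounds. We give a short, self-contained proof of their main theorem. The proof follows the mean and the variance of a single client. A scalar recursion controls the variance, and the mean follows a deterministic accelerated method whose steps are controlled by the decrease of its own potential. Every term of our bound is at most the corresponding original term, two of the original terms disappear, and the step-size condition is weaker.

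## 1 Introduction

Communication between clients and the server is often the scarce resource in federated learning. Federated averaging (McMahan et al., 2017) lets each client take several gradient steps between synchronizations. Yuan and Ma (2020) accelerated these local steps, and Reisizadeh et al. (2020) and Haddadpour et al. (2021) quantized the messages. FedAQ (Youn et al., 2022) combines local steps, acceleration and quantization.

The main guarantee for FedAQ is Theorem F.7 of Youn et al. (2022), with its tuned form, Corollary F.8. Its proof has three substantial parts. The first two, a perturbed iterate analysis and a stability analysis of accelerated SGD, are imported from Yuan and Ma (2020, Lemmas C.2, C.14 and C.15). The third bounds the length of the vectors being quantized. It requires another potential analysis for each individual client, and an auxiliary potential whose contraction is checked through polynomial inequalities (Propositions F.5 and F.6).

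| Analysis | Convergence rate | Restriction due to quantization | Imported lemmas | Auxiliary potential |
|---|---|---|---|---|
| Youn et al. (2022) | $\tilde{\mathcal O}(\frac{1+q}{MT}+\frac{1+q}{TK^3})$ | $\frac qM\gamma L\tau\lesssim\frac\mu L$ | three | yes |
| **This paper** | $\tilde{\mathcal O}(\frac{1+q}{MT}+\frac{1}{TK^3})$ | $\frac qM\gamma L\tau\le\frac1{40}$ | none | no |

Table 1: Two analyses of FedAQ. Here $T$ counts parallel iterations, $K$ counts rounds, $\tau=T/K$, $q$ is the quantization parameter, $\gamma$ is a step size, and $L/\mu$ is the condition number.

We replace all three parts, including the imported ones, by two elementary propositions. Our contributions are the following.

1. **A simpler proof.** Given the server state, the clients are independent and identically distributed. It therefore suffices to know the variance of one client (Proposition B.2) and its mean (Proposition B.3). The squared length of each step of the mean is bounded by the potential decrease in that step, up to a small bias term. These bounds telescope, and show that quantizing the mean displacement costs at most a third of the progress made in a round.

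2. **A stronger statement.** Theorem B.4 implies Theorem F.7 and Corollary F.8 of Youn et al. (2022), with their explicit constants (Remarks B.5 and B.7). Besides the improvements in Table 1, it removes both error terms that are cubic in $L$.

## 2 Problem setup

A server and $M$ clients solve

$$\min_{w\in\mathbb R^d}F(w):=\mathbb E_{\xi\sim\mathcal D}[f(w;\xi)].$$

The setting is that of Youn et al. (2022). All clients take part in every round, and they share the loss $f$, the distribution $\mathcal D$ and the quantizer $Q$. Samples and quantizer randomness are drawn afresh and independently across clients.

### 2.1 Assumptions

**Assumption 2.1.** $\mathbb E[Q(x)\mid x]=x$ and $\mathbb E[\|Q(x)-x\|^2\mid x]\le q\|x\|^2$.

**Assumption 2.2.** $F$ is $\mu$-strongly convex: $F(u)\ge F(w)+\langle\nabla F(w),u-w\rangle+\frac\mu2\|u-w\|^2$ for all $u,w$.

**Assumption 2.3.** $F$ is $L$-smooth: $F(u)\le F(w)+\langle\nabla F(w),u-w\rangle+\frac L2\|u-w\|^2$ for all $u,w$.

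**Assumption 2.4.** $\mathbb E_\xi\nabla f(w;\xi)=\nabla F(w)$ and $\mathbb E_\xi\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$ for all $w$.

### 2.2 Notation

There are $K$ rounds of $\tau\ge2$ local steps, and $T=K\tau$. The minimizer is $w^*$, and $F^*=F(w^*)$. For a random vector $X$, put

$$\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2,\qquad \operatorname{sd}(X)=\operatorname{Var}(X)^{1/2}.$$

The functional $\operatorname{sd}$ satisfies the triangle inequality. If $h$ is $C$-Lipschitz, then $\operatorname{sd}(h(X))\le C\operatorname{sd}(X)$, because $\operatorname{Var}(h(X))\le\mathbb E\|h(X)-h(\mathbb EX)\|^2$.

## 3 FedAQ algorithm

The server holds a pair $(w_k^{\rm ag},w_k)$, initialized with $w_0^{\rm ag}=w_0$.

### 3.1 Accelerated local updates

We write $x_t,y_t,z_t$ for the local iterates that Youn et al. denote by $w^{{\rm ag},m}_{k,t},w^{{\rm md},m}_{k,t},w^m_{k,t}$. In round $k$, each client starts from $(x_0,z_0)=(w_k^{\rm ag},w_k)$. For $t=0,\dots,\tau-1$, with $g_t=\nabla f(y_t;\xi_t)$, it computes

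$$
\begin{aligned}
y_t&=\beta^{-1}z_t+(1-\beta^{-1})x_t,\\
x_{t+1}&=y_t-\eta g_t,\\
z_{t+1}&=(1-\alpha^{-1})z_t+\alpha^{-1}y_t-\gamma g_t.
\end{aligned}\tag{1}
$$

The parameters are those of their main theorem:

$$\eta,\gamma\in\Big(0,\frac1L\Big],\quad \gamma=\max\Big(\sqrt{\frac\eta{\mu\tau}},\eta\Big),\quad \alpha=\frac3{2\gamma\mu}-\frac12,\quad \beta=\frac{2\alpha^2-1}{\alpha-1},\quad\gamma\mu\le\frac34.\tag{2}$$

### 3.2 Quantized communication

Client $m$ quantizes its two displacements, and the server sets

$$w_{k+1}^{\rm ag}=w_k^{\rm ag}+\frac1M\sum_{m=1}^MQ(x_\tau^m-w_k^{\rm ag}),\qquad w_{k+1}=w_k+\frac1M\sum_{m=1}^MQ(z_\tau^m-w_k).\tag{3}$$

## 4 Convergence analysis

We measure progress by the potential of Yuan and Ma (2020),

$$\Phi(x,z)=F(x)-F^*+\frac\mu6\|z-w^*\|^2,\qquad\Phi_k=\Phi(w_k^{\rm ag},w_k),$$

and work under the step-size condition

$$\gamma\mu\tau\le\frac32,\qquad\frac qM\gamma L\tau\le\frac1{40}.\tag{4}$$

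This condition follows from the one imposed by Youn et al. (Remark B.5).

The argument has three steps. Lemma B.1 shows that one round contracts the potential up to a noise term. Theorem B.4 iterates this contraction, and Corollary B.6 tunes $\eta$.

**Corollary 4.1.** *(Simplified form of Corollary B.6) Let Assumptions 2.1–2.4 hold. For a suitable $\eta=\min(\frac1L,\tilde\Theta(\frac\tau{\mu T^2}))$, provided that (2) and (4) hold,*

$$\mathbb E[\Phi_K]\le\min\Big(e^{-\frac{\mu T}{6L}},\,e^{-\frac T6\sqrt{\frac\mu{L\tau}}}\Big)\Phi_0+\tilde{\mathcal O}\Big(\frac{(1+q)\sigma^2}{\mu MT}+\frac{L^2\sigma^2}{\mu^3TK^3}\Big).$$

**Remark 4.2.** For fixed $\mu$ and $L$, the first noise term dominates once $K\gtrsim(M/(1+q))^{1/3}$, up to logarithms. For fixed $q$, Appx. B.4 shows that (2) and (4) require only logarithmically many rounds. Hence $\tilde{\mathcal O}(M^{1/3})$ rounds give a linear speedup.

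## A Related works

The closest work is Youn et al. (2022), to whom the algorithm and the theorem are due. Theirs is the only earlier proof of the theorem that we know. We reuse their smoothness expansion around the mean of the quantized average, and the two elementary estimates in (13), which occur in the proofs of their Propositions F.5 and F.6.

The potential and the formulas for $\alpha,\beta,\gamma$ come from Yuan and Ma (2020), who build on Ghadimi and Lan (2012) and Bansal and Gupta (2019). Our inequality (11) is a deterministic version of their perturbed iterate estimate, with the negative gradient term retained. They also discovered that this choice of $\gamma$ keeps the instability of acceleration bounded over one round. They proved this with a change of coordinates and matrix norm bounds. Proposition B.2 obtains the same effect from a scalar recursion.

Controlling the spread of SGD through the contraction of gradient steps is classical (Zinkevich et al., 2010; Hardt et al., 2016). The mean trajectory of a client is central to the iterate bias of Glasgow et al. (2022). Wang et al. (2022) analyze a round of FedAvg through the bias and variance of the local update. Those analyses concern plain local SGD. We apply their viewpoint to the accelerated potential and combine it with the step-length bound (12), which makes the auxiliary potential unnecessary.

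## B Proofs

The algorithm commutes with translations, so we assume $w^*=0$ and $F^*=0$. The only outside facts we use are textbook ones (Nesterov, 2004, Section 2.1). A convex $C$-smooth function has a $C$-Lipschitz gradient, and

$$\tfrac\mu2\|w\|^2\le F(w)\le\tfrac L2\|w\|^2,\qquad\|\nabla F(w)\|^2\le2LF(w).$$

Define

$$\lambda=\frac1{2\alpha}=\frac{\gamma\mu}{3-\gamma\mu},\qquad b=\frac1\beta=\frac{\lambda(1-2\lambda)}{1-2\lambda^2},\qquad\omega=\eta L\tau.$$

Since $1-b=\frac{1-\lambda}{1-2\lambda^2}$, we have the identities

$$\frac{\lambda}{1+\lambda}=\frac{\gamma\mu}3,\qquad\lambda(1-2\lambda)(1-b)=(1-\lambda)b.\tag{5}$$

From (2) and $(1-2\lambda)(1+\lambda)\le1-2\lambda^2$, we also have

$$0<b\le\frac{\gamma\mu}3\le\lambda\le\frac{\gamma\mu}2,\qquad \lambda\le\frac13,\qquad b\le\frac14,\qquad\gamma^2\mu\le\eta\le\gamma^2\mu\tau.\tag{6}$$

For a state $s=(x,z)$, define the norm $\|s\|_\Phi^2=\frac L2\|x\|^2+\frac\mu6\|z\|^2$. Smoothness of $F$ gives

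$$\Phi(s')\le\Phi(s)+\langle\nabla\Phi(s),s'-s\rangle+\|s'-s\|_\Phi^2.\tag{7}$$

### B.1 Proof of Lemma B.1

In this subsection, all expectations and variances are conditional on the history before round $k$. In particular, $(x_0,z_0)$ is deterministic.

**Lemma B.1.** *Under Assumptions 2.1–2.4 and conditions (2) and (4),*

$$\mathbb E[\Phi_{k+1}]\le\Big(1-\frac{\gamma\mu\tau}6\Big)\Phi_k+\frac{\gamma\mu\tau}6N,$$

*where*

$$N=\frac{(1+q)\gamma\sigma^2}M(1+16\omega+4\omega^2)+\frac{32\eta^2L^2\tau\sigma^2}\mu.$$

We prove one proposition for the variance of a client and one for its mean, and then combine them.

**Proposition B.2.** *Under Assumptions 2.2–2.4 and condition (2), the iterates of a client within one round satisfy*

$$\operatorname{sd}(x_t),\ \operatorname{sd}(y_t)\le2\eta\sigma\sqrt\tau,\qquad\operatorname{sd}(z_\tau)\le(1+2\omega)\gamma\sigma\sqrt\tau.$$

*Proof of Proposition B.2.* The noise $\varepsilon_t=g_t-\nabla F(y_t)$ has mean zero given the past. The map $w\mapsto w-\eta\nabla F(w)$ is 1-Lipschitz, being the gradient of a convex 1-smooth function. Hence

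$$\operatorname{Var}(x_{t+1})\le\operatorname{Var}(y_t)+\eta^2\sigma^2.\tag{8}$$

We now express $y_t$ through $x_0,\dots,x_t$. By (1), the momentum $p_t=b(z_t-x_t)=y_t-x_t$ satisfies

$$p_{t+1}=\rho p_t-c\eta g_t,\qquad\text{where }\rho=(1-2\lambda)(1-b),\quad c=\frac{b(\gamma-\eta)}\eta.$$

If $\gamma=\eta$, then $c=0$. Otherwise $\gamma^2\mu=\eta/\tau$, and $c\le\frac{\gamma^2\mu}{3\eta}=\frac1{3\tau}$. In both cases, (6) gives $0\le c\le\frac1{3\tau}<\frac14\le\rho\le1$.

Substituting $\eta g_t=x_t+p_t-x_{t+1}$ eliminates the gradient and gives $p_{t+1}=(\rho-c)p_t+c(x_{t+1}-x_t)$. In terms of $n_t=cx_t-p_t$,

$$n_{t+1}=(\rho-c)\,n_t+(1-\rho+c)\,cx_t,\qquad y_t=(1+c)x_t-n_t.\tag{9}$$

Let $S_t=\max_{j\le t}\operatorname{sd}(x_j)$. The first formula in (9) is a convex combination of $n_t$ and $cx_t$, and $n_0$ is deterministic. By induction $\operatorname{sd}(n_t)\le cS_t$. The second formula and (8) then give

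$$\operatorname{sd}(y_t)\le(1+2c)S_t,\qquad S_{t+1}^2\le(1+2c)^2S_t^2+\eta^2\sigma^2.\tag{10}$$

Since $S_0=0$, for $t\le\tau$ we obtain

$$(1+2c)S_t\le(1+2c)^t\eta\sigma\sqrt t\le e^{2/3}\eta\sigma\sqrt\tau\le2\eta\sigma\sqrt\tau.$$

This proves the bounds for $x_t$ and $y_t$.

For $z_\tau$, let $h(w)=\gamma\nabla F(w)-2\lambda w$. As $2\lambda\le\gamma\mu$, this is the gradient of a convex $\gamma L$-smooth function, so it is $\gamma L$-Lipschitz. Unrolling (1) gives

$$z_\tau=(1-2\lambda)^\tau z_0-\sum_{t<\tau}(1-2\lambda)^{\tau-1-t}\big(h(y_t)+\gamma\varepsilon_t\big).$$

The $\varepsilon_t$ are orthogonal, so $\operatorname{sd}(z_\tau)\le\tau\gamma L\cdot2\eta\sigma\sqrt\tau+\gamma\sigma\sqrt\tau$. ∎

**Proposition B.3.** *Let Assumptions 2.2 and 2.3 and condition (2) hold. Let $s^+=(x^+,z^+)$ result from $s=(x,z)$ by one step of (1) with $g=G+\delta$, where $G=\nabla F(y)$ and $\delta\in\mathbb R^d$ is arbitrary. Then*

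$$\Phi(s^+)\le(1-\lambda)\Phi(s)-\frac\eta4\|G\|^2+\gamma\|\delta\|^2,\tag{11}$$

$$\|s^+-s\|_\Phi^2\le\frac{40}3\gamma L\Big(\Phi(s)-\Phi(s^+)+2\gamma\|\delta\|^2\Big).\tag{12}$$

*Proof of Proposition B.3.* Put $u=(1-2\lambda)z+2\lambda y$, so that $z^+=u-\gamma G-\gamma\delta$. Smoothness and $\eta L\le1$ give

$$F(x^+)\le F(y)-\eta\langle G,g\rangle+\frac\eta2\|g\|^2=F(y)-\frac\eta2\|G\|^2+\frac\eta2\|\delta\|^2.$$

Young's inequality and the first identity in (5) give

$$
\begin{aligned}
\frac\mu6\|z^+\|^2&\le\frac\mu6(1+\lambda)\Big(\|u-\gamma G\|^2+\frac{\gamma^2}\lambda\|\delta\|^2\Big)\\
&=\frac\lambda{2\gamma}\|u\|^2-\lambda\langle G,u\rangle+\frac{\lambda\gamma}2\|G\|^2+\frac\gamma2\|\delta\|^2.
\end{aligned}
$$

By convexity of the squared norm, (5) and (6),

$$\frac\lambda{2\gamma}\|u\|^2\le(1+\lambda)(1-2\lambda)\frac\mu6\|z\|^2+\frac{\lambda^2}\gamma\|y\|^2\le(1-\lambda)\frac\mu6\|z\|^2+\frac{\lambda\mu}2\|y\|^2.$$

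Next, $u-y=(1-2\lambda)(1-b)(z-x)$, so the second identity in (5) says that $\lambda u=\lambda y+(1-\lambda)(y-x)$. Strong convexity therefore gives

$$\lambda\langle G,u\rangle\ge\lambda\Big(F(y)+\frac\mu2\|y\|^2\Big)+(1-\lambda)\big(F(y)-F(x)\big).$$

When these four estimates are combined, the terms in $F(y)$ and $\|y\|^2$ cancel. Since $\lambda\gamma\le\gamma^2\mu/2\le\eta/2$ and $\eta\le\gamma$, we get (11).

For (12), first note that

$$
\begin{aligned}
\|z-x\|^2&\le\tfrac43\|z\|^2+4\|x\|^2\le\tfrac8\mu\Phi(s),\\
\|G\|^2&\le2LF(y)\le2L\big(F(x)+\tfrac{bL}2\|z\|^2\big)\le2L\Phi(s).
\end{aligned}\tag{13}
$$

The second line uses convexity and $bL\le\gamma L\mu/3\le\mu/3$. By (1),

$$s^+-s=\big(b(z-x),\,-2\lambda(1-b)(z-x)\big)-(\eta G,\gamma G)-(\eta\delta,\gamma\delta).$$

Call these three vectors $v_1,v_2,v_3$. Using (6), (13), $\mu\le L$ and $\eta\le\gamma$,

$$
\begin{aligned}
\|v_1\|_\Phi^2&\le\tfrac76L\lambda^2\|z-x\|^2\le\tfrac{14}3\gamma L\,\lambda\Phi(s),\\
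\|v_2\|_\Phi^2&=\tfrac{L\eta^2}2\|G\|^2+\tfrac{\mu\gamma^2}6\|G\|^2\le\gamma L\big(\tfrac\eta2\|G\|^2+\lambda\Phi(s)\big),\\
\|v_3\|_\Phi^2&\le\tfrac23\gamma^2L\|\delta\|^2.
\end{aligned}
$$

Consequently,

$$\|s^+-s\|_\Phi^2\le2\|v_1\|_\Phi^2+4\|v_2\|_\Phi^2+4\|v_3\|_\Phi^2\le\frac{40}3\gamma L\Big(\lambda\Phi(s)+\frac\eta4\|G\|^2+\gamma\|\delta\|^2\Big).$$

By (11), the last bracket is at most $\Phi(s)-\Phi(s^+)+2\gamma\|\delta\|^2$. ∎

*Proof of Lemma B.1.* Let $\hat s_t=(\mathbb Ex_t,\mathbb Ez_t)$ be the mean state of a client, and let $\phi_t=\Phi(\hat s_t)$. Thus $\phi_0=\Phi_k$.

**The mean trajectory.** The update (1) is linear in the iterates and $g_t$. Hence $\hat s_t$ follows (1) with gradient $\mathbb E\nabla F(y_t)=\nabla F(\mathbb Ey_t)+\delta_t$. By Proposition B.2,

$$\|\delta_t\|^2\le L^2\operatorname{Var}(y_t)\le B:=4\eta^2L^2\tau\sigma^2.$$

We have $(1-\lambda)^\tau\le e^{-\gamma\mu\tau/3}$, and $e^{-r}\le1-\frac34r$ for $0\le r\le\frac12$. Iterating (11) and using (4) therefore gives

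$$\phi_\tau\le\Big(1-\frac{\gamma\mu\tau}4\Big)\phi_0+\gamma\tau B.\tag{14}$$

The bounds (12) telescope. With the Cauchy–Schwarz inequality and (4), they give

$$\frac qM\|\hat s_\tau-\hat s_0\|_\Phi^2\le\frac{q\tau}M\sum_{t<\tau}\|\hat s_{t+1}-\hat s_t\|_\Phi^2\le\frac13\big(\phi_0-\phi_\tau+2\gamma\tau B\big).\tag{15}$$

**The server step.** For any random vector $\Delta$, Assumption 2.1 gives $\mathbb EQ(\Delta)=\mathbb E\Delta$ and

$$\operatorname{Var}(Q(\Delta))\le\operatorname{Var}(\Delta)+q\,\mathbb E\|\Delta\|^2=(1+q)\operatorname{Var}(\Delta)+q\|\mathbb E\Delta\|^2.$$

Each sum in (3) has $M$ independent, identically distributed terms. So the new server state has mean $\hat s_\tau$, and averaging divides each variance by $M$. Applying (7) at $\hat s_\tau$ and taking expectations yields

$$\mathbb E[\Phi_{k+1}]\le\phi_\tau+\frac qM\|\hat s_\tau-\hat s_0\|_\Phi^2+\frac{1+q}MV,\tag{16}$$

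where $V=\frac L2\operatorname{Var}(x_\tau)+\frac\mu6\operatorname{Var}(z_\tau)$. By Proposition B.2 and $\eta\le\gamma^2\mu\tau$,

$$V\le2\omega\eta\sigma^2+\frac{\gamma^2\mu\tau\sigma^2}6(1+2\omega)^2\le\frac{\gamma\mu\tau}6\,\gamma\sigma^2(1+16\omega+4\omega^2).$$

Inserting (15) and then (14) into (16), we conclude that

$$
\begin{aligned}
\mathbb E[\Phi_{k+1}]&\le\frac13\phi_0+\frac23\phi_\tau+\frac23\gamma\tau B+\frac{1+q}MV\\
&\le\Big(1-\frac{\gamma\mu\tau}6\Big)\Phi_k+\frac43\gamma\tau B+\frac{1+q}MV.
\end{aligned}
$$

The last two terms sum to at most $\frac{\gamma\mu\tau}6N$. ∎

### B.2 Proof of Theorem B.4

**Theorem B.4.** *Under Assumptions 2.1–2.4 and conditions (2) and (4), with $\tau\ge2$, FedAQ satisfies*

$$\mathbb E[\Phi_K]\le\exp\Big(-\frac16\max\Big(\eta\mu,\sqrt{\frac{\eta\mu}\tau}\Big)K\tau\Big)\Phi_0+\frac{2(1+q)\eta^{1/2}\sigma^2}{\mu^{1/2}M\tau^{1/2}}+\frac{172\,\eta^2L^2\tau\sigma^2}\mu.$$

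*Proof of Theorem B.4.* Iterating Lemma B.1 gives $\mathbb E[\Phi_K]\le e^{-\gamma\mu K\tau/6}\Phi_0+N$. The first term is the one claimed, so it remains to bound $N$.

Let $\gamma_0=\sqrt{\eta/(\mu\tau)}$. Either $\gamma=\gamma_0$, or $\eta>\gamma_0$ and then $\omega\ge\eta\mu\tau>1$. In both cases $\gamma\le\gamma_0+\gamma\omega^2$. Since $16\omega\le1+64\omega^2$,

$$\gamma(1+16\omega+4\omega^2)\le2\gamma+68\gamma\omega^2\le2\gamma_0+70\gamma\omega^2.$$

By (4), $\frac{1+q}M\gamma\mu\tau\le\frac32+\frac1{40}\le2$, so $\frac{1+q}M\gamma\omega^2\le2\eta^2L^2\tau/\mu$. Therefore

$$N\le\frac{2(1+q)\gamma_0\sigma^2}M+(140+32)\frac{\eta^2L^2\tau\sigma^2}\mu.\qquad∎$$

**Remark B.5.** Theorem F.7 of Youn et al. (2022) has the same hypotheses, except that (4) is replaced by

$$\Big(\frac{\mu^2}9+\frac qM\Big(\frac83\mu^2+\frac83\mu L+2L^2\Big)\Big)\gamma\tau\le\frac\mu6.\tag{17}$$

The first summand forces $\gamma\mu\tau\le\frac32$. The inner bracket is at least $\frac{20}3\mu L$, so the second summand forces $\frac qM\gamma L\tau\le\frac1{40}$. Thus (17) implies (4).

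Their bound consists of the same exponential term plus

$$\frac{2(2q+1)\eta^{1/2}\sigma^2}{\mu^{1/2}M\tau^{1/2}}+\frac{8(q+25)\eta^2L^2\tau\sigma^2}\mu+\frac{3D_1\eta^{3/2}\tau^{1/2}\sigma^2}M+\frac{3D_2\eta^3\tau^2\sigma^2}M,$$

where $D_1=q\mu^{-5/2}\big(\mu^2(\frac\mu3+\frac L4)+L(\frac\mu3+L)^2\big)$ and $D_2=qL(\frac\mu3+L)^2/\mu$. Since $1+q\le2q+1$, $172\le8(q+25)$ and $D_1,D_2\ge0$, Theorem B.4 implies their theorem term by term.

### B.3 Proof of Corollary B.6

**Corollary B.6.** *Let $\ell>0$, $\eta_0=\frac{36\tau\ell^2}{\mu T^2}$ and $\eta=\min(\frac1L,\eta_0)$. Under the hypotheses of Theorem B.4,*

$$\mathbb E[\Phi_K]\le\min\Big(e^{-\frac{\mu T}{6L}},\,e^{-\frac T6\sqrt{\frac\mu{L\tau}}}\Big)\Phi_0+e^{-\ell}\Phi_0+\frac{12(1+q)\sigma^2\ell}{\mu MT}+\frac{172\cdot36^2L^2\tau^3\sigma^2\ell^4}{\mu^3T^4}.$$

*Proof of Corollary B.6.* If $\eta=1/L$, the exponential term of Theorem B.4 equals the first term above. If $\eta=\eta_0$, it is at most $e^{-\ell}\Phi_0$. The two noise terms increase with $\eta$, so we may evaluate them at $\eta_0$. ∎

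For $\sigma>0$, the choice $\ell=\log\big(e+\frac{\mu MT\Phi_0}{(1+q)\sigma^2}\big)$ gives Corollary 4.1.

**Remark B.7.** Corollary F.8 of Youn et al. (2022), which inherits the hypotheses of their Theorem F.7, also follows. Put

$$A_1=\frac{(2q+1)\sigma^2}{\mu MT},\qquad A_2=\frac{(q+25)L^2\tau^3\sigma^2}{\mu^3T^4},\qquad A_3=\frac{(\mu^{3/2}D_1+216D_2)\tau^2\sigma^2}{\mu^3MT^3},$$

and $\ell_i=\log(e+\Phi_0/A_i)\ge1$, omitting $i=3$ if $q=0$. Their step size corresponds to $\ell=\min_i\ell_i$, for which $e^{-\ell}\Phi_0\le A_1+A_2+A_3$. The last three terms of Corollary B.6 then sum to at most $13A_1\ell_1+10369A_2\ell_2^4+A_3$. This is at most their $13A_1\ell_1^2+10369A_2\ell_2^4+649A_3\ell_3^6$.

### B.4 When conditions (2) and (4) hold

Let $\kappa=L/\mu$, and suppose that

$$T\ge6\kappa\ell,\qquad K\ge6\ell\max\Big(1,\frac{40q\kappa}M\Big).$$

Then $\eta_0\mu\tau=(6\ell/K)^2\le1$, so $\eta_0\le\sqrt{\eta_0/(\mu\tau)}=\frac{6\ell}{\mu T}\le\frac1L$. Hence $\eta=\eta_0$ and $\gamma=\frac{6\ell}{\mu T}\le\frac1L$. Moreover,

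$$\gamma\mu\tau=\frac{6\ell}K\le1,\qquad\gamma\mu\le\frac12,\qquad\frac qM\gamma L\tau=\frac{6q\kappa\ell}{MK}\le\frac1{40}.$$

So (2) and (4) hold. For the same step size, condition (17) requires $K\ge72q\kappa^2\ell/M$.

## C Discussion

The convergence of FedAQ rests on two facts. A client stays close to its mean during a round, and that mean moves far only when the potential drops. The proof uses homogeneity to describe all clients by one distribution, so heterogeneous data would need a further argument. Youn et al. (2022) also give a secondary guarantee for another parameter set (their Theorem D.7), with the slower rate $\tilde{\mathcal O}(\frac{1+q}{MT}+\frac1{TK^2})$. That result is not treated here.
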